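# Tail Twins: One Uniformly Optimal Bandit Learner for Every Exploration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit learner that gives up on poor arms quickly will sometimes give up on the best one. We characterize this trade-off for arbitrary reward laws with a finite mean. An exploration budget prescribes how often each poor arm may be pulled. For every budget we construct one index policy that is told nothing about the optimal arm. Up to a constant factor, it loses that arm no more often than the best strategy that respects the budget and is told the arm's law. This holds for every law, horizon and number of arms, with no logarithmic loss. The policy overspends the budget by a constant factor, after the budget is maximized over *twins*: laws with the same mean and nearly the same tail probabilities. It follows that every budget has a weakest assumption, and that every assumption has a finite-horizon Lai–Robbins bound attainable in the same sense. The proof rests on a deviation inequality with a sharp exponent, which says that the empirical measure is at parametric Kullback–Leibler distance from some twin of the true law. This inequality also shows that two-point lower bounds give the exact error exponent in adaptive mean estimation.

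## 1 Introduction

Every bandit guarantee makes two promises: poor arms will be abandoned soon, and the best arm will rarely be abandoned. With heavy tails these promises conflict, since an arm whose mean comes from rare rewards looks poor for a long time. A known moment bound resolves the conflict (Bubeck et al., 2013). Without one, the same rates are impossible (Ashutosh et al., 2021; Genalti et al., 2024). Genalti and Metelli (2025) asked which rates remain, which algorithms attain them, and whether there is a best assumption that restores the original rates. Genalti and Metelli (2026) answered the first two questions up to logarithms. Do and Nguyen (2026) answered the third for strategies that pull an arm with variance $\sigma^2$ and gap $\Delta$ at most $\log T\,[C_0+(C_1\sigma/\Delta)^2]$ times, and for the analogous bounds at other moment orders. Each of these results fixes a formula for the first promise, designs an estimator for that formula, and builds a lower bound to match.

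Here the first promise is arbitrary. A *budget* is a function $b(\pi,\theta)$ that bounds the pulls of an arm with law $\pi$ when a sure reward $\theta$ is available. It may depend on moments, range, quantiles or any other feature of $\pi$, and on the horizon in any way. We ask how rarely a strategy with this budget can lose an optimal arm with a given law $\nu$, and whether one strategy can be best for all $\nu$ at once. We answer both questions up to constants, assuming only that means exist.

### 1.1 Our results

**The frontier.** We define a number $\Psi(\nu,\theta)\in[0,1]$, the *camouflage* of $\nu$, by summing over dyadic sample sizes the exponentials of static entropy problems. Every strategy with budget $b$ wastes at least $T\Psi/100$ rounds on a sure arm $\theta$ when the better arm has law $\nu$, even if it is designed for $\nu$. One policy, FD-UCB, receives only the budget. For any number of arms, its pulls of the arms below $\theta$ total at most $3T\Psi^2$ plus a constant multiple of their budgets (Theorem 4).

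The optimal law is arbitrary and is not perturbed. The budget of a competitor is maximized over its twins, whose tail probabilities may be required to agree with its own to within one percent. For moment budgets this changes only a constant. Section 6 shows that the theorem is false without it.

**Assumptions and budgets determine each other.** For every budget, one class of optimal laws contains every class on which any strategy succeeds, and FD-UCB succeeds on all of it (Corollary 5). This answers the third question above for every budget. In the other direction, every class of optimal laws has a least budget, given by a finite-horizon form of the Lai–Robbins bound (Corollary 6). No convexity, compactness or moment condition is placed on the class.

**Fitting at the parametric rate.** The divergence from an empirical measure to a continuous law is infinite. Yet with probability $1-e^{-L}$, some twin of the true law is at divergence at most $((1+\eta)L+C_\eta)/n$ from the empirical measure of $n$ observations (Theorem 7). Here $\eta>0$ is arbitrary, and $C_\eta$ depends on neither the law nor $n$.

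**Sharp constants in mean estimation.** For an arbitrary law-dependent error target, the best failure exponent is that of the hardest pair of laws, again up to twins (Theorem 9). The sub-Gaussian theorem of Lee and Valiant (2022) is a short consequence, and it extends to confidence levels exponentially small in $n$. For every moment order $1<p<2$ we characterize the optimal constant under an unknown scale and prove that it is strictly larger than under a known scale (Corollary 10).

### 1.2 Related work

**Adaptation in bandits.** The closest work is Do and Nguyen (2026), from whom we take the idea of fixing a budget against a deterministic arm and arguing law by law. Their converse conditions the optimal law on a likely event, which bounds one term of our series. The trade-offs of Hadiji and Stoltz (2023) and Genalti and Metelli (2026) use alternatives of the same kind.

**General reward classes.** The bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996) is attained for bounded rewards and for moment classes (Honda and Takemura, 2010; Agrawal et al., 2021). Ramdas (2026) characterizes the classes on which its exact constant is attainable, instance by instance as $T\to\infty$. Corollary 6 gives up the exact constant and obtains a statement for every class at every horizon.

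**Universal tests.** Hoeffding (1965) found one test on a finite alphabet with the best exponent against every alternative. Zeitouni and Gutman (1991) extended it to continuous laws by blurring in the weak topology, as the sample size grows with the laws held fixed. Weak blurring loses control of the mean, whereas twins preserve it and give uniform finite-sample bounds. Our proofs use empirical likelihood (Owen, 2001), its dual form in Honda and Takemura (2010), and the method of types. Adding change-of-measure bounds over different stopping scales follows Farrell (1964) and Chen and Li (2015). The non-increasing index resembles the prevailing charge of Weber (1992).

**Two-point bounds in estimation.** Two-point bounds are nearly tight for linear functionals over convex classes (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). They can fail badly under non-convex shape constraints (Compton and Valiant, 2025). Sharp constants under a known moment bound are due to Catoni (2012), Bhatt et al. (2022) and van Parys and Zwart (2026). Theorem 9 needs neither convexity nor a known scale.

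## 2 Model, twins and budget

A *law* is a probability measure $\nu$ on $\mathbb R$ with a finite mean $\mu_\nu$. An instance consists of $K\ge2$ laws $\nu_i$ with means $\mu_i$, and the horizon is $T\ge3$. We fix an optimal arm, with law $\nu_\star$ and mean $\mu_\star$, and put $\Delta_i=\mu_\star-\mu_i$. Arm $i$ is pulled $N_i(T)$ times, and the regret is $R_T=\sum_i\Delta_i\mathbb E[N_i(T)]$. A *sure arm* has law $\delta_\theta$. A *half-line* is an open or closed ray in either direction.

**Definition 1 (Twins).** Two laws $\nu,\nu'$ are $\eta$-twins if $\mu_{\nu'}=\mu_\nu$ and
$$e^{-\eta}\nu(H)\le\nu'(H)\le e^{\eta}\nu(H)\qquad\text{for every half-line }H.$$
For a function $f$ of a law, the *envelope* $f^\eta(\nu)$ is the supremum of $f$ over the $\eta$-twins of $\nu$.

Twins may be mutually singular. However, their integrals of any sum of non-negative monotone functions agree within a factor $e^\eta$. In particular, $\sigma_p(\nu)=(\mathbb E_\nu|X-\mu_\nu|^p)^{1/p}$ satisfies $\sigma_p^\eta\le e^{\eta/p}\sigma_p$.

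**Definition 2 (Budget).** A budget is a function $b(\pi,\theta)\in[1,\infty]$, defined for $\mu_\pi<\theta$ and non-increasing in $\theta$. A strategy *has budget $b$* if $\mathbb E[N_2(T)]\le b(\pi,\theta)$ on every instance $(\delta_\theta,\pi)$ with $\mu_\pi<\theta$.

The moment benchmark of Do and Nguyen (2026) is the budget
$$b(\pi,\theta)=\log T\Bigl[C_0+\inf_{1<p\le2}\Bigl(\frac{C_1\sigma_p(\pi)}{\theta-\mu_\pi}\Bigr)^{p/(p-1)}\Bigr].\tag{2.1}$$
Its envelope $b^\eta$ is at most the same expression with $e^\eta C_1$ in place of $C_1$.

**Definition 3 (Camouflage).** Fix a budget $b$. For a sample size $m$, let
$$I_m(\nu,\theta)=\inf\Bigl\{m\,\mathrm{KL}(\rho\Vert\nu):\ \mu_\pi<\theta,\ \ 8b(\pi,\theta)\le m,\ \ m\,\mathrm{KL}(\rho\Vert\pi)\le\tfrac18\Bigr\},$$
where the infimum is over pairs of laws $(\rho,\pi)$ and $\inf\emptyset=\infty$. The camouflage of $\nu$ at level $\theta$ is
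$$\Psi(\nu,\theta)=\min\Bigl\{1,\sum_{m\in\{1,2,4,\dots\},\ m\le T/2}e^{-3I_m(\nu,\theta)}\Bigr\}.$$

In this definition $\pi$ is a poor arm that must usually be abandoned within $m$ pulls, and $m$ pulls cannot reliably tell $\rho$ from $\pi$. The exponent $I_m$ is the entropy cost for $\nu$ to imitate such a $\rho$.

Functions given to our procedures are assumed Borel for the weak topology on laws. The sets defining the procedures are then analytic, hence universally measurable.

## 3 The frontier

**Theorem 4 (Frontier for every budget).** For each $0<\eta\le1$ there is a constant $C$, depending only on $\eta$, such that the following hold for every budget $b$ and horizon $T$.

*(i) Achievability.* Run FD-UCB with input $b$ on any instance, with any number of arms. For every level $\theta$ and every set $S$ of arms with means below $\theta$,
$$\sum_{i\in S}\mathbb E[N_i(T)]\le C\sum_{i\in S}b^{2\eta}(\nu_i,\theta)+3T\,\Psi(\nu_\star,\theta)^2 .$$
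Moreover,
$$R_T\le C\sum_{i:\Delta_i>0}\Delta_i\,b^{2\eta}\bigl(\nu_i,\mu_\star-\tfrac{\Delta_i}2\bigr)+3T\int_0^{\max_i\Delta_i}\Psi\bigl(\nu_\star,\mu_\star-\tfrac x2\bigr)^2\,dx .$$

*(ii) Law-by-law converse.* Let $\nu$ be any law and let $\theta<\mu_\nu$. Every strategy with budget $b$, even one that depends on $\nu$ and $\theta$, satisfies
$$\mathbb E[N_1(T)]\ge T\,\Psi(\nu,\theta)/100\qquad\text{on }(\delta_\theta,\nu).$$

*Proof of (ii).* Let $\tau=N_2(T)$, and write $\mathbb P_\rho$ for the law of the interaction on $(\delta_\theta,\rho)$. The event $\{\tau\le j\}$ depends only on the internal randomness and the first $j$ rewards of arm 2.

Suppose an event $E$ involves only the first $m$ rewards, and put $p=\mathbb P_\rho[E]$ and $q=\mathbb P_\nu[E]$. Data processing gives $m\,\mathrm{KL}(\rho\Vert\nu)\ge p\log(p/q)-p$. Hence
$$\mathbb P_\rho[E]\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_\nu[E]\ge\tfrac1{2e}\,e^{-2m\,\mathrm{KL}(\rho\Vert\nu)}.\tag{3.1}$$

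Put $\alpha=\mathbb P_\nu[\tau\le T/2]$. Since $\mathbb E[N_1(T)]\ge\alpha T/2$, it suffices to prove $\alpha\ge\Psi/50$, and we may assume $\alpha\le1/16$. For each dyadic $m\le T/2$ with $I_m<\infty$, choose a feasible pair $(\rho,\pi)$ with $J_m=m\,\mathrm{KL}(\rho\Vert\nu)$ finite. Markov's inequality gives $\mathbb P_\pi[\tau>m]\le1/8$, so Pinsker's inequality gives
$$\mathbb P_\rho[\tau\le m]\ge\tfrac78-\tfrac14=\tfrac58.\tag{3.2}$$

The strategy rarely stops much earlier than $m$ under $\rho$. Indeed, $j=\lfloor m/(128(1+J_m))\rfloor$ satisfies $j\,\mathrm{KL}(\rho\Vert\nu)\le1/128$, so Pinsker's inequality gives $\mathbb P_\rho[\tau\le j]\le\alpha+1/16\le1/8$. Thus (3.1) applies to $E_m=\{j<\tau\le m\}$.

On $E_m$ we have $e^{-J_m}\le1/(1+J_m)\le\min\{1,128\tau/m\}$. For any $\tau\ge1$, the last expression sums to at most $9$ over dyadic $m\ge\tau$. Therefore
$$\sum_me^{-3J_m}\le2e\,\mathbb E_\nu\Bigl[\sum_me^{-J_m}\mathbf 1_{E_m}\Bigr]\le18e\,\alpha\le50\alpha .$$
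Let each $J_m$ decrease to $I_m$. ∎

Part (i) is proved in Section 4. Combining the two parts gives the following statement, in which $g(\nu,\theta)\ge0$ is any tolerated number of pulls of an inferior sure arm.

**Corollary 5 (The weakest assumption).** Let
$$\mathcal A(b,g)=\{\nu:\ T\Psi(\nu,\theta)\le100\,g(\nu,\theta)\text{ for all }\theta<\mu_\nu\}.$$
If some strategy with budget $b$ has $\mathbb E[N_1(T)]\le g(\nu,\theta)$ on $(\delta_\theta,\nu)$ for all $\theta<\mu_\nu$, then $\nu\in\mathcal A(b,g)$. Conversely, whenever $\nu_\star\in\mathcal A(b,g)$, FD-UCB satisfies
$$\mathbb E[N_i(T)]\le C\,b^{2\eta}(\nu_i,\theta)+300\,g(\nu_\star,\theta)\qquad(\mu_i<\theta<\mu_\star).$$

The policy does not receive $g$, so it meets all attainable tolerances at once. We next fix the assumption and optimize the budget.

**Corollary 6 (The least budget).** For an arbitrary class $\mathcal D$ of laws, put
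$$d(\pi,\theta)=\inf_{\rho}\ \inf_{\nu\in\mathcal D,\ \mu_\nu>\theta}\Bigl[\mathrm{KL}(\rho\Vert\pi)+\frac{\mathrm{KL}(\rho\Vert\nu)}{\log T}\Bigr],\qquad b_{\mathcal D}=1+\frac1d .$$

*(i)* If $\nu_\star\in\mathcal D$, then FD-UCB with input $b_{\mathcal D}$ has $\mathbb E[N_i(T)]\le(C+1)\,b_{\mathcal D}^{2\eta}(\nu_i,\theta)$ for all $\theta\in(\mu_i,\mu_\star)$.

*(ii)* Suppose a strategy has $\mathbb E[N_1(T)]\le T^{3/4}/11$ on $(\delta_\theta,\nu)$ for every $\nu\in\mathcal D$ with $\mu_\nu>\theta$. Then on every instance $(\delta_\theta,\pi)$ with $\mu_\pi<\theta$,
$$\mathbb E[N_2(T)]\ge\tfrac1{64}\min\{b_{\mathcal D}(\pi,\theta),T\}-1 .$$

*Proof.* (i) A feasible pair in Definition 3 has $m\,d(\pi,\theta)\ge8$ and $m\,\mathrm{KL}(\rho\Vert\pi)\le1/8$. Hence $I_m(\nu_\star,\theta)\ge7\log T$ for every $m$, and $3T\Psi^2\le1$.

(ii) Let $m\le T/2$ be a positive integer with $m\,d(\pi,\theta)<1/8$. Choose $\rho$ and an admissible $\nu$ with $m\,\mathrm{KL}(\rho\Vert\pi)\le1/8$ and $m\,\mathrm{KL}(\rho\Vert\nu)\le\frac18\log T$. If $\mathbb E_\pi[\tau]\le m/8$, then (3.2) and (3.1) give $\mathbb E_\nu[N_1(T)]\ge T^{3/4}/(4e)$, contrary to the hypothesis. Taking the largest such $m$ proves the bound, which is trivial if no such $m$ exists. ∎

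The choice $\rho=\pi$ in $1/d$ gives the Burnetas–Katehakis expression $\log T/\inf_\nu\mathrm{KL}(\pi\Vert\nu)$. The minimization over $\rho$ discounts features of $\pi$ that are too rare to appear within the budget. Part (ii) applies to each twin separately. So, up to constants and the trivial cap $T$, the bound in (i) is minimax over the twins of every competitor.

## 4 One learner for every budget

The learner abandons an arm once its data can be explained by a poor law whose budget is spent. Two facts make this rule work. The first shows that the data of a poor arm do admit such an explanation. Write $\widehat P$ for the empirical measure of an independent sample from $\nu$.

**Theorem 7 (Fitting a twin).** For each $0<\eta\le1$ there is $C_\eta$ with the following property. For every law $\nu$, sample size $n\ge1$ and $L\ge0$, with probability at least $1-e^{-L}$ there is an $\eta$-twin $\nu'$ of $\nu$ such that
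$$n\,\mathrm{KL}(\widehat P\Vert\nu')\le(1+\eta)L+C_\eta .$$

The second fact handles a poor law $\pi$ that explains the data of the optimal arm. Such a $\pi$ has atoms at the observations and may be singular to $\nu$, so it gives no lower bound against a strategy that knows $\nu$. We move it onto the support of $\nu$.

**Lemma 8 (Transplant).** For $0<\eta\le1$ and $c_0\ge1$ there is $c_1\ge1$ with the following property. For every law $\nu$, sample size $N\ge c_1$ and $L\ge0$, with probability at least $1-e^{-L}$ there is a law $\rho$ such that:

* $N\,\mathrm{KL}(\rho\Vert\nu)\le c_1(1+L)$;
* every law $\pi$ with $N\,\mathrm{KL}(\widehat P\Vert\pi)\le c_0$ has an $\eta$-twin $\pi'$ with $N\,\mathrm{KL}(\rho\Vert\pi')\le c_1$.

The proofs are in Appendices A and B. Set $c_0=C_\eta+2\log4$, take $c_1$ from Lemma 8, and let $\kappa$ be the smallest power of two with $\kappa\ge64c_1$.

**FD-UCB (fit-and-dismiss UCB).** Each arm is sampled in fresh batches of sizes $1,2,4,\dots$. A batch of size $N$ with empirical measure $\widehat P$ *dismisses* the level $\theta$ if some law $\pi$ satisfies
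$$\mu_\pi<\theta,\qquad N\,\mathrm{KL}(\widehat P\Vert\pi)\le c_0,\qquad\kappa\,b^\eta(\pi,\theta)\le N.\tag{4.1}$$
Let $D_i$ be the set of levels dismissed by the completed batches of arm $i$. Each $D_i$ is closed upward, so these sets are ordered by inclusion, and $\inf D_i$ acts as an upper confidence bound. The policy draws the next batch of an arm with the smallest $D_i$, breaking ties by label, until the horizon ends.

One may replace $b^\eta$ in (4.1) by any larger Borel budget $\tilde b$. The proof below then gives Theorem 4(i) with $\tilde b^\eta$ in place of $b^{2\eta}$.

*Proof of Theorem 4(i).* Generate all batches in advance.

**Competitors.** Let $\mu_i<\theta$, and let $\tau_i(\theta)$ be the total size of the batches of arm $i$ up to the first that dismisses $\theta$. Assume $b^{2\eta}(\nu_i,\theta)<\infty$, and let $n_1$ be the smallest power of two with $n_1\ge\kappa b^{2\eta}(\nu_i,\theta)$.

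Every $\eta$-twin $\pi$ of $\nu_i$ has $\mu_\pi<\theta$ and $b^\eta(\pi,\theta)\le b^{2\eta}(\nu_i,\theta)$. By Theorem 7 with $L=\log4$, each batch of size at least $n_1$ therefore dismisses $\theta$ with probability at least $3/4$. The batches are independent, so
$$\mathbb E[\tau_i(\theta)]\le2n_1+\sum_{j\ge1}2^jn_14^{-j}=3n_1\le6\kappa\,b^{2\eta}(\nu_i,\theta).\tag{4.2}$$

**The optimal arm.** Let $D_\star$ be the set of levels dismissed by its batches of size at most $T$. Only batches of size $N\ge\kappa$ can dismiss a level. For such an $N\le T$, the number $m=8N/\kappa$ is a power of two and is at most $T/2$.

Suppose that this batch dismisses $\theta$ through a law $\pi$, and that the event of Lemma 8 holds at level $L$. The lemma supplies $\rho$ and $\pi'$ with
$$\mu_{\pi'}<\theta,\qquad8b(\pi',\theta)\le m,\qquad m\,\mathrm{KL}(\rho\Vert\pi')\le\tfrac18,\qquad m\,\mathrm{KL}(\rho\Vert\nu_\star)\le\tfrac{1+L}8 .$$
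Thus $I_m=I_m(\nu_\star,\theta)\le(1+L)/8$. For every $L<8I_m-1$, dismissal therefore requires the event of Lemma 8 to fail. The batch dismisses $\theta$ with probability at most $e^{1-8I_m}$, and
$$\mathbb P[\theta\in D_\star]\le\min\Bigl\{1,\ e\sum_me^{-8I_m}\Bigr\}\le3\Psi(\nu_\star,\theta)^2.\tag{4.3}$$

**Counting.** If $\theta\notin D_\star$, an arm that has dismissed $\theta$ is never selected again. Hence
$$\sum_{i\in S}N_i(T)\le\sum_{i\in S}\tau_i(\theta)+T\,\mathbf 1\{\theta\in D_\star\}.$$
Now (4.2) and (4.3) give the first bound with $C=6\kappa$.

For the regret, put $\theta_i=\mu_\star-\Delta_i/2$. An arm with $\theta_i\notin D_\star$ contributes at most $\Delta_i\tau_i(\theta_i)$. Since $D_\star$ is closed upward, the remaining arms together contribute at most
$$T\max\{\Delta_i:\theta_i\in D_\star\}\le T\int_0^{\max_i\Delta_i}\mathbf 1\{\mu_\star-x/2\in D_\star\}\,dx .$$
Taking expectations completes the proof. ∎

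## 5 Sharpness in mean estimation

The bandit proof used Theorem 7 at a constant confidence level. Its sharp exponent gives more for estimation. For laws $P,Q$ with densities $f,g$ with respect to a common measure, the Chernoff information is
$$\mathrm{Ch}(P,Q)=-\log\inf_{0<s<1}\int f^{1-s}g^s .$$
An *error target* is a function $r$ from laws to $[0,\infty]$, where the value $\infty$ excludes a law from the model. The two-point condition at level $c>0$ is
$$|\mu_P-\mu_Q|\le r(P)+r(Q)\qquad\text{whenever }\mathrm{Ch}(P,Q)\le c.\tag{5.1}$$

**Theorem 9 (Two laws determine the exponent).** Let $n\ge1$ and $0<\eta\le1/2$.

*(i)* If (5.1) holds, one estimator satisfies, for every law $\nu$,
$$\mathbb P_\nu\bigl[|\widehat\mu-\mu_\nu|>r^\eta(\nu)\bigr]\le\exp\Bigl(-\frac{nc-C_\eta}{1+\eta}\Bigr).$$

*(ii)* If (5.1) fails for a pair $P,Q$, every estimator satisfies, for some $\nu\in\{P,Q\}$,
$$\mathbb P_\nu\bigl[|\widehat\mu-\mu_\nu|>r(\nu)\bigr]\ge\tfrac12\exp\Bigl(-(1+2\eta)nc-\frac{c\sqrt n+\sqrt{2nc}}\eta\Bigr).$$

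If $\min\{n,nc\}\to\infty$ and $\eta\to0$ slowly enough, both bounds are $e^{-(1+o(1))nc}$, uniformly over all targets.

*Proof of (i).* Let $\mathcal S$ be the set of laws $P$ with $\mathrm{KL}(\widehat P\Vert P)\le c$ and $r(P)<\infty$. For $P,Q\in\mathcal S$, Jensen's inequality gives
$$-\log\int f^{1-s}g^s\le(1-s)\mathrm{KL}(\widehat P\Vert P)+s\,\mathrm{KL}(\widehat P\Vert Q)\le c .$$
By (5.1), the intervals $[\mu_P-r(P),\mu_P+r(P)]$ with $P\in\mathcal S$ intersect pairwise. They therefore all contain $\widehat\mu=\sup_{P\in\mathcal S}(\mu_P-r(P))$. Put $\widehat\mu=0$ if $\mathcal S$ is empty.

If $r^\eta(\nu)<\infty$, Theorem 7 shows that $\mathcal S$ contains an $\eta$-twin of $\nu$ with the stated probability. On that event $|\widehat\mu-\mu_\nu|\le r^\eta(\nu)$. ∎

Let $\omega_p(c)$ be the least $t$ for which $r=t\sigma_p$ satisfies (5.1). By Theorem 9, $\omega_p(c)\sigma_p$ is, to first order, the optimal error at failure probability $e^{-(1+o(1))nc}$ when the scale is unknown.

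**Corollary 10 (The price of an unknown scale).**

*(i)* For every $c>0$, $\omega_2(c)=\sqrt{e^{2c}-1}$. The extremal pair has equal variances, so knowing the variance gains nothing to first order.

*(ii)* For $1<p<2$ put $\zeta_p=(2-p)^{1/p}\sqrt{p/(2-p)}$, and let $c\to0$. With a known bound $\sigma_p\le\sigma$, condition (5.1) holds for a constant target $(\zeta_p+o(1))\,\sigma c^{1-1/p}$. With an unknown scale,
$$\zeta_p<\liminf_{c\to0}\frac{\omega_p(c)}{c^{1-1/p}}\le\limsup_{c\to0}\frac{\omega_p(c)}{c^{1-1/p}}\le2^{1-1/p}\zeta_p .$$

As $c\to0$, part (i) gives the error $(1+o(1))\sigma_2\sqrt{2\log(1/\delta)/n}$ at failure probability $\delta$, which is the theorem of Lee and Valiant (2022). Part (ii) shows that this free adaptation fails at every lower moment order. At $p=3/2$ we have $\zeta_p\approx1.09$, while the lower limit is at least $1.23$. Appendix C proves Theorem 9(ii) and the corollary.

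## 6 Consequences and conclusion

**Hidden upside.** Let $E$ be a reward set with $\nu(E)=1-q$. Suppose $\pi=\nu(\cdot\mid E)$ has mean below $\theta$ and $b(\pi,\theta)\le T/32$. Taking $\rho=\pi$ and the smallest admissible $m$ gives
$$\Psi(\nu,\theta)\ge(1-q)^{48\,b(\pi,\theta)} .$$
For logarithmic budgets this is the converse of Do and Nguyen (2026), up to constants.

**Visible laws.** Do and Nguyen (2026) define a class $\mathrm{VCV}(a,q)$ that contains the point masses. When the optimal law is in this class, their algorithm has regret at most $\sum_{i:\Delta_i>0}\Delta_ib(\nu_i,\mu_\star)$, where $b$ is (2.1) with $C_0=40+50/q$ and $C_1=4000(1+a)$. Corollary 5 turns this result into the inclusion $\mathrm{VCV}(a,q)\subseteq\mathcal A(b,C_0\log T)$. FD-UCB therefore inherits their benchmark up to constants. The same reasoning applies to any other algorithm and any other assumption on the optimal law.

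**The sum over scales is needed.** Let $\nu$ be Bernoulli$(1/2)$, $\theta=1/2-T^{-1/2}$ and $\Lambda\ge1$. Give laws on $[0,1]$ the budget $\max\{1,\Lambda/(\theta-\mu_\pi)^2\}$, and all other laws an infinite budget. For $64\Lambda\le m\le T/2$,
$$12\Lambda\le I_m(\nu,\theta)\le64\Lambda .$$
The lower bound is Pinsker's inequality. The upper bound takes $\rho=\pi=\mathrm{Bernoulli}(\theta-\sqrt{8\Lambda/m})$. Each term of the series is small, yet $\Psi=1$ unless $\Lambda$ is at least of order $\log\log T$. So Theorem 4 also captures the iterated-logarithm phenomenon of Farrell (1964).

**Twins are needed.** Give budget $1$ to point masses and to $\pi=\mathrm{Unif}[0,1]$, and budget $\infty$ to all other laws. Let $\theta=0.6$, and let $\nu$ be uniform on $M$ independent draws from the density $2x$ on $[0,1]$. As $M\to\infty$ we have $\mu_\nu\to2/3$ and $\Psi(\nu,\cdot)\to0$, while $\Psi(\delta_\theta,\theta)=0$. With $\eta=0$, Theorem 4(i) would thus give bounded regret on both $(\delta_\theta,\pi)$ and $(\delta_\theta,\nu)$.

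However, after averaging over $\nu$, the law of any fixed number of its rewards converges in total variation to that of independent draws from the density $2x$. The divergence from $\pi$ to this density is finite. By (3.1), a strategy with bounded regret on the first instance has linear regret on some instance of the second kind.

**Conclusion.** Once a learner decides how much it will spend on each poor arm, one policy is essentially optimal for every possible best arm, and its performance is described by static entropy problems. Our construction is information-theoretic: its constants are large, and (4.1) is an optimization over laws. Three questions remain. What is the smallest possible factor $C$? For which budgets can (4.1) be decided efficiently? Does a uniformly optimal learner exist in contextual bandits?

## Appendix A. Proof of Theorem 7

In Appendices A and B we write $X_i=G(U_i)$, where $G$ is the quantile function of $\nu$ and the $U_i$ are independent and uniform on $(0,1)$. Their empirical measure is $\widehat U$. We construct measures on $(0,1)$ and push them forward by $G$. This cannot increase divergences, and the preimage of a half-line is an initial or final segment of $(0,1)$.

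We use two standard facts. For any event $H$,
$$\bigl(\sqrt{P(H)}-\sqrt{Q(H)}\bigr)^2\le\mathrm{KL}(P\Vert Q).\tag{A.1}$$
For $n$ uniform observations and $r,\varepsilon\in(0,1]$,
$$\mathbb P\Bigl[\sup_{r\le u\le1}\bigl|\widehat U(0,u)/u-1\bigr|>\varepsilon\Bigr]\le2e^{-\varepsilon^2nr/3}.\tag{A.2}$$
The second follows from Doob's inequality and the binomial Chernoff bound, because the ratio is a reverse martingale in $u$ (Wellner, 1978).

**Lemma 11.** Let $Y_1,\dots,Y_N$ be independent copies of a bounded centered variable $Y$. Let $J\ni0$ be a compact interval on which $1+tY\ge0$ almost surely. Put $f(t)=\sum_i\log(1+tY_i)$ and $W=\max_Jf$. For $0<s<1$, $\mathbb E[e^{sW}]$ is bounded by a constant depending only on $s$.

*Proof.* Treating the two signs of $t$ separately, we may take $J=[0,\bar t]$ with $\bar t>0$. Put $a=\sqrt s$ and
$$h(t)=1-\mathbb E(1+tY)^a=\mathbb E\bigl[1+atY-(1+tY)^a\bigr].$$
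The function $h$ is continuous and convex, and $h(0)=0$. Also $h(t)\ge c_a\mathbb E\min\{t^2Y^2,t|Y|\}$ for some $c_a>0$. Let $t_0>0$ be the largest $t\le\bar t$ with $Nh(t)\le1$.

Put $y_i=t_0Y_i$, $S_1=\sum_{y_i>1}\log(1+y_i)$ and $S_2=\sum_{y_i\le1}y_i$. For $t\le t_0$ we have $f(t)\le S_1+S_2^+$. Since $\mathbb Ey_1=0$ and $e^y\le1+y+y^2$ on $[-1,1]$,
$$\mathbb Ee^{S_1}=\bigl(1+\mathbb E[y_1;y_1>1]\bigr)^N\le e^{1/c_a},\qquad\mathbb Ee^{S_1+S_2}\le\bigl(1+\mathbb E[y_1^2;y_1\le1]\bigr)^N\le e^{1/c_a}.$$
This controls the maximum over $[0,t_0]$.

If $t_0<\bar t$, then $Nh(t_0)=1$. Put $t_j=a^{-j}t_0$. For $t\in J\cap[t_j,t_{j+1}]$, concavity and $f(0)=0$ give $f(t)\le f(t_j)^+/a$, so $e^{sf(t)}\le\max\{1,e^{af(t_j)}\}$. By convexity of $h$,
$$\mathbb Ee^{af(t_j)}=(1-h(t_j))^N\le\exp(-a^{-j}).$$
These bounds are summable. ∎

We now prove the theorem. It suffices to obtain the bound $(1+\eta)L$ for all $L\ge L_0(\eta)$, since $C_\eta=2L_0$ then covers smaller $L$. Put
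$$\varepsilon=\eta/10,\qquad A=6/\varepsilon^2,\qquad\gamma=\varepsilon/(4A),\qquad r=\min\{1/2,AL/n\}.$$

**The outer region.** Cut $(0,r)$ at the points $re^{-j\gamma}$, $j\ge1$, and cut $(1-r,1)$ symmetrically. List the resulting open bins from left to right as $B_j$, $j\in\mathbb Z$, with lengths $w_j$ and sample counts $n_j$. Consecutive lengths differ by a factor of at most $e^\gamma$.

Let $\beta_j$ be uniform on the sample points in $B_j$, or uniform on $B_j$ if there are none. Let $g_j=\int G\,d\beta_j$, and let $\bar g_j$ be the Lebesgue average of $G$ on $B_j$. Monotonicity gives $\bar g_{j-1}\le g_j\le\bar g_{j+1}$, so
$$\sum_jw_{j+1}g_j\le\sum_jw_j\bar g_j\le\sum_jw_{j-1}g_j .$$
The series converge absolutely, since $g_j=\bar g_j$ for all but finitely many $j$. Hence, for some $t\in[0,1]$, the weights $w_j'=tw_{j-1}+(1-t)w_{j+1}$ satisfy
$$\sum_jw_j'g_j=\sum_jw_j\bar g_j,\qquad\sum_jw_j'=2r,\qquad e^{-\gamma}\le w_j'/w_j\le e^\gamma .$$

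**The core.** The interval $[r,1-r]$ has length $w_c=1-2r$, count $n_c$ and average $\bar g_c$. It is omitted when $r=1/2$. On it put $Y=G-\bar g_c$, with endpoint values $y_-\le0\le y_+$.

Suppose $n_c>0$ and $y_-<0<y_+$. Let $t_*$ maximize $f(t)=\sum\log(1+tY_i)$ over $[-1/y_+,-1/y_-]$, where the sum runs over the core points, and put $W=f(t_*)$. Give the $i$th core point the weight $q_i=1/(n_c(1+t_*Y_i))$. Then
$$\sum q_iY_i=f'(t_*)/n_c,\qquad\sum q_i=1-t_*f'(t_*)/n_c .$$
At an interior maximum, these weights have total mass one and center $Y$. At a boundary maximum, the missing mass is non-negative, and we place it at the end of the core where $Y=-1/t_*$. In both cases we obtain a probability measure $\beta_c$ with $\int G\,d\beta_c=\bar g_c$.

In the remaining cases, either $n_c=0$ or $Y=0$ almost surely. We then put $W=0$ and take $\beta_c$ uniform on the core or on its sample points, respectively.

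**The divergence.** Let $\lambda=\sum_jw_j'\beta_j+w_c\beta_c$. Then $\int G\,d\lambda=\mu_\nu$, and
$$n\,\mathrm{KL}(\widehat U\Vert\lambda)\le M+W+\gamma(n-n_c),\qquad M=\sum_{j\in\mathbb Z\cup\{c\}}n_j\log\frac{n_j}{nw_j}.$$
By the method of types, each count vector has probability at most $e^{-M}$. Also $M=\sum_j\ell(n_j,nw_j)$, where $\ell(k,x)=k\log(k/x)-k+x\ge0$. The outer counts determine $n_c$, so
$$\mathbb Ee^{(1-\varepsilon)M}\le\prod_{j\in\mathbb Z}S(nw_j),\qquad S(x)=\sum_{k\ge0}e^{-\varepsilon\ell(k,x)} .$$

In this paragraph, constants depend only on $\eta$. For $x\le1$ we have $S(x)\le1+x^\varepsilon\sum_{k\ge1}(e/k)^{\varepsilon k}\le1+Cx^\varepsilon$. For $x\ge1$ we have $S(x)\le Cx$, because $\ell(k,x)\ge k$ when $k\ge e^2x$. The numbers $nw_j$ form two geometric sequences with ratio $e^{-\gamma}$, each starting below $AL$. The product is therefore at most $\exp(C\log^2L)$ for $L\ge3$.

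Given the counts, Lemma 11 bounds the conditional expectation of $e^{(1-\varepsilon)W}$ by a constant. For $L_0$ large enough, Markov's inequality now gives $M+W\le(1+2\varepsilon)L$, except with probability $e^{-L}/2$.

If $r<1/2$, we also exclude the event in (A.2) and its mirror image. Their total probability is at most $4e^{-2L}\le e^{-L}/2$. Then $n-n_c\le4AL$, which also holds when $r=1/2$. So with probability at least $1-e^{-L}$,
$$n\,\mathrm{KL}(\widehat U\Vert\lambda)\le(1+3\varepsilon)L\le(1+\eta)L .$$

**The tails.** Work on this event. For $u\le r$, the construction gives $e^{-2\gamma}\le\lambda(0,u)/u\le e^{2\gamma}$. For $r<u\le1/2$, inequality (A.1) gives
$$\Bigl(\sqrt{\lambda(0,u)}-\sqrt{\widehat U(0,u)}\Bigr)^2\le2L/n\le\varepsilon^2u .$$
Together with (A.2), this yields $|\sqrt{\lambda(0,u)/u}-1|\le2\varepsilon$.

Thus $|\lambda(0,u)-u|\le\eta u/2$ for all $u\le1/2$, and likewise at the upper end. Limits and complements extend the bound to all initial and final segments. Since $[1-\eta/2,1+\eta/2]\subset[e^{-\eta},e^\eta]$, the image of $\lambda$ under $G$ is the required twin. ∎

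## Appendix B. Proof of the transplant lemma

Fix $0<\varepsilon\le1$, $a=\lceil2/\varepsilon^2\rceil$ and $N\ge4a$. Order the sample, and call the ranks $a+1,\dots,N-a$ *inner*. There are $M=N-2a\ge N/2$ of them. Let $Q$ be their empirical measure, and let $R$ be the length of $J=[X_{(a)},X_{(N-a+1)}]$. We seek a law $\rho$ on $J$ such that
$$|\mu_\rho-\mu_Q|\le2R/N,\qquad|\rho(H)-Q(H)|\le\varepsilon\widehat P(H)\ \text{ for every half-line }H.\tag{B.1}$$
Lemma 8 follows by choosing $\varepsilon$ in Lemma 13 and then applying Lemma 12.

**Lemma 12 (Smoothing).** With probability at least $1-e^{-L}$, some law $\rho$ on $J$ satisfies (B.1) and $N\,\mathrm{KL}(\rho\Vert\nu)\le C(1+L)$, where $C$ depends only on $\varepsilon$.

*Proof.* Put $\delta=\varepsilon/16$ and $k=\lceil3\delta^{-3}(L+4)\rceil\ge a$. If $4k\le N$, the *core* consists of the $N_c=N-2k$ ranks $k+1,\dots,N-k$. Its cell is $(U_{(k)},U_{(N-k+1)})$, of length $w$. If $4k>N$, there is no core and $N_c=0$.

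Every other inner rank $i$ receives the cell $(U_{(i-1)},U_{(i)}]$, except that ranks above the core receive $[U_{(i)},U_{(i+1)})$. Write $d_i$ for the length of the cell of rank $i$. All cells are disjoint, and each contains the sample points assigned to it.

**Construction.** Given the endpoints of the core cell, the core points are independent with the uniform law $\upsilon$ on that cell, where $G$ is bounded. Let $\lambda_c$ minimize $\mathrm{KL}(\cdot\Vert\upsilon)$ among probability measures under which the mean of $G$ equals its average over the core points. The minimum is the Cramér rate function at that average. It is attained by an exponential tilt, or by conditioning on an extreme value of $G$. The two-sided Chernoff bound (Dembo and Zeitouni, 1998) gives
$$N_c\,\mathrm{KL}(\lambda_c\Vert\upsilon)\le L+4\tag{B.2}$$
except with probability $2e^{-L-4}$.

Let $\lambda$ give mass $N_c/M$ to $\lambda_c$ and spread mass $1/M$ uniformly over each other cell. Let $\rho$ be its image under $G$.

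**Divergence.** We have
$$M\,\mathrm{KL}(\rho\Vert\nu)\le\log Z+N_c\,\mathrm{KL}(\lambda_c\Vert\upsilon),\qquad Z=w^{-N_c}\prod_i(Md_i)^{-1},$$
with the core terms absent when there is no core. The $N+1$ uniform spacings are Dirichlet with all parameters equal to one, and $w$ is a sum of $N_c+1$ of them. When there is a core, the Dirichlet moment formula gives
$$\mathbb E\sqrt Z=\Bigl(\frac{\Gamma(\frac12)^2}M\Bigr)^{k-a}\frac{\Gamma(N+1)}{\Gamma(N_c+1)}\,\frac{\Gamma(N_c/2+1)}{\Gamma(N_c/2+1+k+a)}\le\Bigl(\frac8N\Bigr)^{k-a}N^{2k}\Bigl(\frac4N\Bigr)^{k+a}\le e^{5k}.$$
When there is none, it gives
$$\mathbb E\sqrt Z=\Bigl(\frac{\Gamma(\frac12)^2}M\Bigr)^{M/2}\frac{\Gamma(N+1)}{\Gamma(N+1-M/2)}\le\Bigl(\frac{4(N+1)}M\Bigr)^{M/2}\le12^{2k}\le e^{5k}.$$
Hence $\log Z\le10k+2(L+4)$ except with probability $e^{-L-4}$. This proves the divergence bound.

**Mean.** The core average is matched exactly. Each other inner observation moves by at most the gap to the neighboring observation across its cell. These gaps sum to at most $R$, so $|\mu_\rho-\mu_Q|\le R/M\le2R/N$.

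**Half-lines.** An initial or final segment $H$ of $(0,1)$ splits at most one cell, and only that cell contributes a discrepancy. If it is not the core cell, the discrepancy is at most $1/M\le2/N$. In that case $\widehat U(H)\ge a/N$, which gives (B.1).

Suppose $H$ splits the core cell. Put $x=N_c\upsilon(H)$ and $x'=N_c\lambda_c(H)$, and let $\hat x$ count the core points in $H$. Then $N\widehat U(H)=k+\hat x$.

Apply (A.2) to the core points from both ends, with accuracy $\delta$ and $r=\delta k/N_c$. Except with probability $4e^{-L-4}$, we have $|\hat x-x|\le\delta x$ whenever $x\ge\delta k$, and $\hat x\le2\delta k$ otherwise. In both cases $|\hat x-x|\le2\delta(k+x)$.

By (A.1) and (B.2), $(\sqrt{x'}-\sqrt x)^2\le\delta^2k$, so also $|x'-x|\le2\delta(k+x)$. Since $k+x\le2(k+\hat x)$, the discrepancy is
$$|x'-\hat x|/M\le16\delta(k+\hat x)/N=\varepsilon\widehat U(H).$$
The failure probabilities total at most $7e^{-L-4}\le e^{-L}$. ∎

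**Lemma 13 (Grafting).** Given $\eta$ and $c_0$, there are $\varepsilon$ and $c$ such that the following holds for every sample of size $N\ge c$. If a law $\rho$ on $J$ satisfies (B.1), then every law $\pi$ with $N\,\mathrm{KL}(\widehat P\Vert\pi)\le c_0$ has an $\eta$-twin $\pi'$ with $N\,\mathrm{KL}(\rho\Vert\pi')\le c$.

*Proof.* Constants $C$ in this proof depend only on $c_0$. Put $g_i=\pi\{X_{(i)}\}/\widehat P\{X_{(i)}\}$. Then $\sum g_i\le N$ and $-\sum\log g_i\le c_0$, so $\sum(g_i-1-\log g_i)\le c_0$. Consequently
$$1/C\le g_i\le C,\qquad\sum(g_i-1)^2\le C,\qquad\sum g_i\ge N-c_0 .$$
In particular $\widehat P\le C\pi$.

The measure $\pi^\circ=N^{-1}\sum_{\rm inner}g_i\delta_{X_{(i)}}$ is dominated by $\pi$, and its mass is $z\ge1-Ca/N$. Take $N$ large enough that $z\ge1/2$. We replace this part of $\pi$ by a multiple of $\rho$:
$$\lambda=\pi-\pi^\circ+z\rho .$$

**Tails.** If a half-line $H$ misses $J$, then $\lambda(H)=\pi(H)$. Otherwise it contains at least $a$ observations. Write
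$$\pi(H)-\lambda(H)=\bigl[\pi^\circ(H)-\tfrac MNQ(H)\bigr]+\tfrac MN\bigl[Q(H)-\rho(H)\bigr]+\bigl(\tfrac MN-z\bigr)\rho(H).$$
We bound the three terms in absolute value. By Cauchy–Schwarz, the first is at most $(C\widehat P(H)/N)^{1/2}\le\sqrt{C/a}\,\widehat P(H)$. The second is at most $\varepsilon\widehat P(H)$. The third is at most $3\sqrt{C/N}\,\widehat P(H)$, since $\rho(H)\le3\widehat P(H)$. Therefore
$$|\lambda(H)-\pi(H)|\le C\varepsilon\,\pi(H).\tag{B.3}$$
For small $\varepsilon$, this also gives $\lambda(H)\ge\widehat P(H)/C$ for every half-line.

**Mean.** Put $V=\sum_{\rm inner}(X_{(i)}-\mu_Q)^2$. The error in the mean is
$$d=\mu_\pi-\mu_\lambda=\frac1N\sum_{\rm inner}(g_i-1)(X_{(i)}-\mu_Q)-z(\mu_\rho-\mu_Q),$$
so $|d|\le C(\sqrt V+R)/N$. If $R=0$, then $d=0$ and we put $\varphi=0$.

If $R>0$, let $\psi(x)$ be the point of $J$ nearest to $x$, and let $y$ and $s^2$ be its mean and variance under $\lambda$. The function $(\psi-y)^2$ is a sum of two non-negative monotone functions. Moreover, $\psi$ maps the $a$ lowest and $a$ highest observations to the two ends of $J$. Hence
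$$s^2\ge\frac1C\int(\psi-y)^2\,d\widehat P\ge\frac{V+aR^2/2}{CN}.$$
It follows that $|d|\le Cs/\sqrt N$ and $R\le Cs\sqrt{N/a}$.

Both $\psi(x)$ and $x-\psi(x)$ are non-decreasing, so $\mathrm{Cov}_\lambda(X,\psi(X))\ge s^2$. Put
$$\varphi=\frac{d\,(\psi-y)}{\mathrm{Cov}_\lambda(X,\psi(X))}.$$
In either case,
$$\int\varphi\,d\lambda=0,\qquad\int x\varphi\,d\lambda=d,\qquad|\varphi|\le C\varepsilon,\qquad\int\varphi^2\,d\lambda\le C/N .$$
Thus $\pi'=(1+\varphi)\lambda$ has mean $\mu_\pi$. By (B.3), we can fix $\varepsilon$ so small that $|\varphi|\le1/2$ and $\pi'$ is an $\eta$-twin of $\pi$.

**Divergence.** Since $\pi'\ge z(1+\varphi)\rho$,
$$\mathrm{KL}(\rho\Vert\pi')\le-\log z-\int\varphi\,d\rho+\int\varphi^2\,d\rho .$$
The first term is at most $Ca/N$. So is the second, because $z\int\varphi\,d\rho=-\int\varphi\,d(\pi-\pi^\circ)$ and $\pi-\pi^\circ$ has mass $1-z$. The third is at most $z^{-1}\int\varphi^2d\lambda\le C/N$. ∎

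## Appendix C. Estimation converse and constants

*Proof of Theorem 9(ii).* We use the tilting argument of Shannon et al. (1967), keeping the tilt away from the endpoints so that the bound is uniform. The two target intervals are disjoint. Hence the two failure probabilities sum to at least $\int\min\{f^{\otimes n},g^{\otimes n}\}$.

The function $\Lambda(s)=\log\int_{fg>0}f^{1-s}g^s$ is convex on $[0,1]$, with values in $[-c,0]$. Let $s$ minimize it over $[\eta,1-\eta]$, and let $\rho$ have density proportional to $f^{1-s}g^s$. Put $Y=\log(g/f)$, and let $S$ be a sum of $n$ independent copies of $Y$ under $\rho$. By Jensen's inequality,
$$\int\min\{f^{\otimes n},g^{\otimes n}\}=e^{n\Lambda(s)}\,\mathbb Ee^{-sS^+-(1-s)S^-}\ge\exp\bigl(-nc-\mathbb E[sS^++(1-s)S^-]\bigr).$$

We have $\mathbb ES=n\Lambda'(s)$. If this is positive, then $s=\eta$, and convexity gives $\Lambda'(s)\le c/(1-\eta)\le2c$. The negative case is symmetric. Therefore
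$$\mathbb E[sS^++(1-s)S^-]\le2\eta nc+\sqrt{n\,\mathbb EY^2}.$$
Finally, $\mathbb Ee^{\pm\eta Y}=e^{\Lambda(s\pm\eta)-\Lambda(s)}\le e^c$. Since $\cosh\sqrt x$ is convex and increasing,
$$\eta\sqrt{\mathbb EY^2}\le\operatorname{arccosh}(e^c)\le c+\sqrt{2c}.\qquad∎$$

*Proof of Corollary 10.* **Finite variance.** The upper bound is the inequality of Nishiyama (2020), and we include a proof. If $\mathrm{Ch}(P,Q)\le c$, then $A=\int\sqrt{fg}\ge e^{-c}$. In $L^2$,
$$(\mu_Q-\mu_P)A=\langle(x-\mu_P)\sqrt f,\sqrt g\rangle-\langle\sqrt f,(x-\mu_Q)\sqrt g\rangle .$$
The function $(x-\mu_P)\sqrt f$ is orthogonal to $\sqrt f$, so the first product is at most $\sigma_2(P)\sqrt{1-A^2}$ in absolute value. The second is bounded in the same way. Hence
$$|\mu_P-\mu_Q|\le(\sigma_2(P)+\sigma_2(Q))\sqrt{e^{2c}-1}.$$
Equality holds for a law on $\{-1,1\}$ with standard deviation $e^{-c}$ and its mirror image, whose Chernoff information is $c$.

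**Upper bounds for $1<p<2$.** For $u,v\ge0$,
$$|u-v|\le\zeta_p(u+v)^{1/p}|\sqrt u-\sqrt v|^{2-2/p}.\tag{C.1}$$
To see this, normalize $|\sqrt u-\sqrt v|=1$ and put $y=\sqrt u+\sqrt v$. The ratio $y/((1+y^2)/2)^{1/p}$ has maximum $\zeta_p$, attained at $y^2=p/(2-p)$.

Put $d=|\mu_P-\mu_Q|/2$, and let $z$ be the midpoint of the two means. Since $\int(\sqrt f-\sqrt g)^2\le2c$, inequality (C.1) and Hölder's inequality give
$$2d\le\int|x-z|\,|f-g|\le\zeta_p\bigl[(\sigma_p(P)+d)^p+(\sigma_p(Q)+d)^p\bigr]^{1/p}(2c)^{1-1/p}.$$
As $c\to0$, this yields both the known-scale statement and the bound on the upper limit.

**The strict gap.** Fix $t>0$, and take Bernoulli laws with means $xe^{t}$ and $xe^{-t}$. As $x\to0$, their Chernoff information is asymptotic to $xH$, where
$$H=\max_{|v|\le1}\bigl(\cosh t+v\sinh t-e^{vt}\bigr)=\cosh t-B+B\log B,\qquad B=\frac{\sinh t}t .$$
Their scales $\sigma_p$ are asymptotic to $(xe^{\pm t})^{1/p}$. Hence
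$$\liminf_{c\to0}\frac{\omega_p(c)}{c^{1-1/p}}\ge\frac{\sinh t}{\cosh(t/p)\,H^{1-1/p}}.\tag{C.2}$$
The choice $e^t=10$ gives the value $1.23$ quoted for $p=3/2$.

Put $h=\tanh(t/2)$. The derivative of $\log B$ is $\coth t-1/t$, which is less than $\coth t-1/\sinh t=h$. As $h$ increases with $t$, we get $\log B<th$. Using also $1-B\le-\log B$ and $t\ge2h$,
$$H\le\cosh t-1+(B-1)\log B<\cosh t-1+(\sinh t-2h)h=2h^2\cosh t .$$
Equivalently, $H\cosh^2(t/2)<(\cosh t-1)\cosh t$.

Log-convexity gives $\cosh(t/p)\le(\cosh t)^{2/p-1}(\cosh(t/2))^{2-2/p}$. The right side of (C.2) therefore strictly exceeds
$$\frac{\sinh t}{(\cosh t)^{1/p}(\cosh t-1)^{1-1/p}} .$$
This is the ratio maximized in (C.1), evaluated at $u=e^t$ and $v=e^{-t}$. It equals $\zeta_p$ when $\coth^2(t/2)=p/(2-p)$. ∎
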